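# Iterative Teaching of Confident Classifiers by Soft Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

In label synthesis teaching, inputs arrive at random and a teacher chooses their labels. We ask how long it takes to teach a *confident* classifier when every label must be a probability vector. For softmax regression with $K$ classes, a fixed learning rate and a target of norm $R$, the answer is
$$\Theta\big(R^{\beta_K}\big),\qquad \beta_K=\frac{2^K-1}{2^{K-1}-1}=3,\ \tfrac73,\ \tfrac{15}7,\ \tfrac{31}{15},\dots$$
This holds in every dimension $d\ge3$, under a mild density assumption, for every target that uses all classes, apart from one explicit family of binary targets. Greedy label synthesis misses this rate for every $K\ge3$, and it takes exponential time whenever the target has a margin. On separable data, our teacher brings the loss of unmodified SGD down to $\exp(-\Theta(T^{1/\beta_K}))$ in $T$ steps, which is optimal.

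## 1 Introduction

Iterative machine teaching [1] asks how quickly a teacher can steer a gradient learner to target parameters. Liu et al. [2] introduced label synthesis teaching (LAST), in which the inputs are random and the teacher controls only the labels. One attraction of this model is that distillation, label smoothing and self-training are all teachers within it.

These familiar teachers obey the *soft constraint* of [2]: their labels lie in the probability simplex. The exponential teachability theorem of [2], however, uses labels that multiply the gradient by a factor proportional to the distance from the target. Soft labels cannot do this. If the learner gives a class probability $0.999$, no soft label can push further in that direction by more than $0.001$. So how much time does confidence cost?

We determine this cost up to constant factors.

| Teacher | Steps to a target of norm $R$ | If the target has a margin |
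|---|---|---|
| Greedy LAST | $\Omega(R^3)$ | $e^{\Omega(R)}$ |
| Optimal, 2 classes | $\Theta(R^3)$ | $\Theta(R^3)$ |
| Optimal, 3 classes | $\Theta(R^{7/3})$ | $\Theta(R^{7/3})$ |
| Optimal, $K$ classes | $\Theta(R^{\beta_K})$ | $\Theta(R^{\beta_K})$ |

The greedy bound $\Omega(R^3)$ is for learning rates at most $1/2$, and the binary rates exclude orthogonally separable targets.

Each additional class lowers the exponent. The optimal teacher holds the class weight vectors at distances $r,r^3,r^7,\dots$ from one another. It generates squared norm at the smallest scale, where the learner is often unsure, and passes it up to the largest. It turns the learner toward the target only at the very end. We call this *cascade teaching*.

## 2 Related Work

**Iterative machine teaching.** The guarantees in [1, 2, 3] are upper bounds on teaching time, and [2] lists lower bounds as an open problem. Lessard et al. [4] use optimal control to show that greedy teaching of least squares can be far from optimal when the teacher picks the inputs. We know of no earlier sharp bound on the dependence of soft label teaching on the target's norm.

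**Growth of confidence.** With true labels on separable data, the norm grows logarithmically in time [5]. Without a margin, Liu, Liu, Pehlevan and Gore [6] derive $t^{1/3}$ growth under an alignment ansatz. Kühn et al. [7] trace this exponent to a thin layer of inputs around the decision boundaries. That mechanism is the lowest level of our cascade. We show that $1/3$ is optimal over all soft label policies for two classes, and that it is not optimal for three or more. Large step sizes also accelerate logistic regression [8, 9], but they change the learner, which we keep fixed.

**Borrowed tools.** The second part of Proposition 1 uses the comparator argument of Wu et al. [8]. Orthogonal separability is due to Phuong and Lampert [10]. Our steering argument uses the Chow–Rashevskii theorem [11], applied to pairwise rotations like the collisions in Kac's kinetic model [12].

## 3 Soft Label Teaching

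**Teaching protocol.** Fix $K\ge2$, $d\ge3$ and $\eta>0$. The learner holds $W\in\mathbb R^{K\times d}$, with rows $W_i$, and predicts $p=\operatorname{softmax}(Wx)$. It runs SGD on the cross-entropy loss:
$$W^{t+1}=W^t+\eta\,(y^t-p^t)(x^t)^\top,\qquad W^0=0 .$$
The teacher knows the model, the past and $x^t$, but not future inputs. It picks $y^t$ in the probability simplex. Every $W^t$ is *centered*, meaning that its rows sum to zero.

The inputs are i.i.d. from a law $\mu$ with a bounded density on the unit ball. We assume that this density is locally bounded away from zero on an open set $\Omega$ of full measure. Every bounded density on the ball that is continuous almost everywhere qualifies. The set $\Omega$ may be disconnected.

**Teaching objective.** The target is $W^*=RV$, where $V$ is centered and has Frobenius norm $\|V\|=1$. The true class of $x$ is $i^*(x)=\arg\max_iV_i\cdot x$. We assume that each class is the unique maximizer with positive probability. The margin is
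$$\gamma=\operatorname*{ess\,inf}_x\ \min_{j\ne i^*(x)}(V_{i^*(x)}-V_j)\cdot x\ \ge0 .$$
For $0<\epsilon\le1$, the teaching time is $\tau=\min\{t:\|W^t-W^*\|\le\epsilon\}$. Throughout, $R$ is sufficiently large. Constants $c,C>0$ may depend on $K,d,\eta,\mu,V$, but not on $R,T,\epsilon$.

### 3.1 Greedy Teaching Policy

Greedy LAST [2] picks the soft label that minimizes $\|W^{t+1}-W^*\|$.

**Proposition 1 (Greedy teaching is slow).**

1. If $\eta\le1/2$, greedy LAST has $\mathbb P(\tau\le T)\le CT/R^3$.
2. If $\gamma>0$, then for every $\eta$, both greedy LAST and true labels have $\tau\ge e^{\gamma^2R/8}$. This holds even if the teacher also selects the inputs from $\Omega$.

### 3.2 Cascade Teaching Policy

Our teacher uses two kinds of label. The label $y=p$ changes nothing, so the teacher can *wait* for an input in a set $A$, at expected cost $1/\mu(A)$.

If the logit of class $i$ is within $1$ of the largest, then $p_i\ge1/(3K)$. The label
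$$y=p+\frac a\eta(e_j-e_i),\qquad 0\le a\le a_0:=\frac{\eta}{3K},$$
is then legal. It *transfers* the vector $ax$ from row $i$ to row $j$.

The following count motivates the construction; the proofs are in the appendix. With two classes, $\|W\|^2$ can grow appreciably only on near ties. These have probability about $1/R$ and add $O(1)$ each, which suggests $R^3$ steps.

With three classes, hold rows 1 and 2 at distance $r$, and row 3 at distance $R\gg r$. Near ties between classes 1 and 2 supply squared norm at rate $1/r$. With probability about $r/R$, the third logit lies between the mean and the maximum of the first two. A transfer to class 3 then moves about $r$ units of squared norm from the small distance to the large one. Supply and transport balance when $1/r=r^2/R$. This gives $R=r^3$ and total time $rR^2=R^{7/3}$.

In general the scales are
$$r_k=r^{2^k-1},\qquad\text{so that}\qquad r_0=1,\quad r_{k+1}=r\,r_k^2,\quad r\,r_{K-1}^2=r_{K-1}^{\beta_K}.\tag{1}$$
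*Level $k$* of the cascade is the vector
$$S_k=W_{k+1}-m_k,\qquad m_k=\tfrac1k(W_1+\dots+W_k),\qquad 1\le k<K .$$
The teacher keeps $S_k$ near a nominal vector of length comparable to $r_k$.

> **Algorithm 1: Cascade teaching** (details in Appendix C)
>
> *Settle*$(k)$: while $S_k$ is away from its nominal vector, wait for a suitable input, make one transfer between class $k+1$ and a lower class, and call *Settle*$(1),\dots,$ *Settle*$(k-1)$.
>
> 1. Lengthen the nominal vectors in small increments, settling after each, until $|S_{K-1}|$ is a suitable multiple of $R$.
> 2. Steer to the neighborhood of $W^*$ with $O(R)$ transfers.
> 3. Remove the remaining error with $O(R+\log(1/\epsilon))$ transfers.

### 3.3 Theoretical Guarantees

**Theorem 1 (Speed limit).** Every teacher has $\mathbb P(\tau\le T)\le CT/R^{\beta_K}$. In particular, $\mathbb E\tau\ge cR^{\beta_K}$.

Say that $V$ has a *conflict* if reinforcing one input weakens another. Precisely, there are $x,x'\in\Omega$ with unique top classes $i,i'$, and classes $j\ne i$ and $j'\ne i'$, such that
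$$\langle e_i-e_j,\ e_{i'}-e_{j'}\rangle\,(x\cdot x')<0 .$$
Every target with $K\ge3$ has a conflict. Indeed, take non-orthogonal inputs of classes 1 and 2. The choices $(j,j')=(2,1)$ and $(3,3)$ give opposite signs.

For $K=2$, having no conflict means that inner products are nonnegative within each class and nonpositive across classes. This is the non-strict form of orthogonal separability [10].

**Theorem 2 (Optimality of cascade teaching).** If $V$ has a conflict, and in particular if $K\ge3$, some teacher has
$$\mathbb E\tau\le C\big(R^{\beta_K}+\log(1/\epsilon)\big).$$

**Proposition 2 (The binary exception).** If $V$ has no conflict and $\gamma>0$, every teacher has $\tau\ge c\,e^{\gamma R}$.

Let $\mathcal L(W)$ be the population cross-entropy against the true classes.

**Corollary 1 (Optimal loss).** Suppose that $V$ has a conflict and $T$ is large. Each of the following holds with probability at least $0.9$.

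1. Some teacher attains $\mathcal L(W^T)\le CT^{-1/\beta_K}$.
2. If $\gamma>0$, some teacher attains $\mathcal L(W^T)\le\exp(-cT^{1/\beta_K})$.
3. Any given teacher has $\mathcal L(W^T)\ge\exp(-CT^{1/\beta_K})$.

**Corollary 2 (Finite pools).** Draw a pool of $n$ points from $\mu$, and sample the inputs uniformly from it. With probability at least $1-1/n$ over the pool, Theorems 1 and 2 hold for all large $R\le cn/\log n$.

## 4 Beyond the Cascade: Discussion

**What vector labels add.** Remark 1 of [2] argues that vector labels are more flexible than scalar ones. Our results measure a gain of this kind. The best attainable norm after $T$ steps has order $T^{1/3},T^{3/7},T^{7/15},\dots$, and the exponent tends to $1/2$ as $K$ grows.

**When the target is needed.** The cascade takes all but $O(R+\log(1/\epsilon))$ of the expected steps. It depends on the target only through the length at which it stops. Almost all of the teaching time therefore goes into producing norm.

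**Open problems.** Theorem 1 covers one-hot labels, but our teacher needs soft labels in order to wait. We have no matching one-hot construction. We also leave open $d=2$, orthogonally separable targets with zero margin, and the dependence of the constants on $K$ and $d$. The results are asymptotic in $R$, and we report no experiments.

## 5 Concluding Remarks

Under the soft constraint, teaching a classifier of norm $R$ takes $\Theta(R^{\beta_K})$ steps, outside the binary exception. The exponent depends only on the number of classes. The same hierarchy of scales gives both the optimal teacher and the proof that no teacher is faster.

# Appendix

Since $\mu$ has bounded density and bounded support, every $D\ne0$ and every $\psi\ge0$ satisfy
$$\mathbb E\,\psi(|D\cdot x|)\le\frac C{|D|}\int_0^\infty\psi .\tag{2}$$
We write $W,W'$ for consecutive iterates.

## A Proof of Proposition 1

Let $E=W^*-W$ and $g_j=\max_iE_i\cdot x-E_j\cdot x$. By the optimality conditions on the simplex, the greedy label is supported on the largest coordinates of $(W^*-W')x$. Each row moves by at most $\eta$, so $y_j>0$ implies $g_j\le2\eta$. Let $\ell$ be the cross-entropy on the current pair $(x,y)$, as a function of the weights.

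**Part 1.** Fix a small constant $\lambda\in(0,1/4)$ and put $U=\lambda W^*/(1+\lambda)$. Then $W-U=(W-\lambda E)/(1+\lambda)$. Pinsker's inequality gives $\|\nabla\ell(W)\|^2\le2\ell(W)$. By convexity and $\eta(1+\lambda)\le1$,
$$\|W'-U\|^2-\|W-U\|^2\le\frac{2\eta}{1+\lambda}\big(\ell(\lambda E)-\ell(W)\big)+2\eta^2\ell(W)\le2\eta\,\ell(\lambda E).$$
Moreover,
$$\ell(\lambda E)=\log\sum_je^{-\lambda g_j}+\lambda\sum_jy_jg_j\le C\sum_{i\ne j}e^{-\lambda|(E_i-E_j)\cdot x|}.$$
While $\|W-U\|\le2\lambda R$, the rows of $E$ are at least $cR$ apart, provided $\lambda$ is small enough. By (2), the last sum then has mean at most $C/R$. To reach the target the learner must leave this ball, which raises $\|W-U\|^2$ by at least $3\lambda^2R^2$. Markov's inequality gives the claim.

**Part 2.** While $\|W\|\le\gamma R/2$, we have $g_j>2\eta$ for all $j\ne i^*(x)$. The greedy label is therefore the true label. For the true label, with $q=1-p_{i^*(x)}$,
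$$\langle\nabla\ell(W),V\rangle\le-\gamma q,\qquad\|\nabla\ell(W)\|^2\le2q .$$
Following [8], take $U=(\lambda+\eta/\gamma)V$, now with $\lambda=\gamma R/8$. These bounds and convexity give
$$\|W'-U\|^2-\|W-U\|^2\le2\eta\,\ell(\lambda V)\le2\eta Ke^{-\gamma^2R/8}.$$
By induction, $\|W^t\|\le\gamma R/4+O(1)$ for all $t\le e^{\gamma^2R/8}$. Since $\gamma\le\sqrt2$, the target is not reached by then. ∎

## B Proof of Theorem 1

Choose $r$ in (1) so that $r_{K-1}=R/2$. For a partition $\mathcal P$ of the classes, let $\Pi_{\mathcal P}$ replace each row by the mean $m_A$ of its block $A$. This is an orthogonal projection. Define
$$\Phi(W)=\max_{\mathcal P}\Big(\|\Pi_{\mathcal P}W\|^2+r_{K-|\mathcal P|}^2\Big).$$
Then $\Phi(0)=R^2/4$ and $\Phi(W)\ge\|W\|^2$.

**The maximizing partition is well separated.** Let $\mathcal P$ attain the maximum at the *new* iterate $W'$. Write $\Pi=\Pi_{\mathcal P}$ and $k=K-|\mathcal P|$. Then
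$$\Phi(W')-\Phi(W)\le\|\Pi W'\|^2-\|\Pi W\|^2 .$$
The right side vanishes if there is only one block, so assume $k\le K-2$.

Comparison with the partition into singletons gives $\|W'-\Pi W'\|\le r_k$. Comparison with the partition that merges two blocks $A,A'$ gives, at $W'$,
$$\frac{|A||A'|}{|A|+|A'|}\,|m_A-m_{A'}|^2\ge r_{k+1}^2-r_k^2 .$$
The fraction is at most $K/4$, and each row moves by at most $\eta$. For large $r$, the *old* iterate therefore satisfies
$$|W_i-m_A|\le s:=r_k+2\eta\quad(i\in A),\qquad|m_A-m_{A'}|\ge r_{k+1}/\sqrt K\quad(A\ne A').\tag{3}$$

**A well separated partition gains little.** Fix any partition satisfying (3). Let $A_0$ be a block maximizing $m_A\cdot x$, and put $g_A=(m_{A_0}-m_A)\cdot x\ge0$. Let $y_A,p_A$ be the total masses of $y,p$ on $A$. We have
$$|\Pi(y-p)|^2\le\sum_A|y_A-p_A|\le2\sum_{A\ne A_0}(y_A+p_A).$$
Expanding the update gives
$$\|\Pi W'\|^2-\|\Pi W\|^2\le2\eta\sum_{A\ne A_0}\big[y_A(\eta-g_A)+p_A(\eta+g_A)\big].$$
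By (3), $p_A\le\min\{1,Ke^{s-g_A}\}$. Whatever the label, the gain is thus at most $2\eta\sum_{A\ne A'}\psi(|(m_A-m_{A'})\cdot x|)$, where
$$\psi(g)=(\eta-g)_++(\eta+g)\min\{1,Ke^{s-g}\}.$$
Since $\int_0^\infty\psi\le Cr_k^2$, (2) and (3) bound the mean of this expression by $Cr_k^2/r_{k+1}=C/r$.

**Conclusion.** Sum this bound over all partitions satisfying (3). That family depends only on $W^t$, which is independent of $x^t$. We obtain
$$\Phi(W^{t+1})-\Phi(W^t)\le\xi_t,\qquad\xi_t\ge0,\qquad\mathbb E\xi_t\le C/r .$$
Reaching norm $R-1$ by time $T$ requires $\sum_{t<T}\xi_t\ge R^2/2$. By Markov's inequality and (1),
$$\mathbb P\Big(\max_{t\le T}\|W^t\|\ge R-1\Big)\le\frac{CT}{rR^2}\le\frac{CT}{R^{\beta_K}}.\tag{4}$$
This proves the theorem. ∎

## C Proof of Theorem 2

Section C.1 builds a large multiple of one special matrix $H$. Section C.2 finds a route from $H$ to the target, and Section C.3 executes it.

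### C.1 The cascade

Fix an open ball $B\subset\Omega$ on which the density is bounded below. Inside it choose a strictly convex polygon $v_1,\dots,v_{K+1}$, lying in a two-dimensional affine plane that misses the origin. For $1\le k<K$, choose a unit vector $\nu_k$ orthogonal to $v_k$ and $v_{k+1}$ and having negative inner product with the other vertices. Then:

- $\nu_k\cdot v_k=0$, and $\nu_l\cdot v_k<0$ for $l>k$;
- for $k\ge2$, $\nu_{k-1}\cdot v_k=0$, and $\nu_{k-1}$ is not parallel to $\nu_k$.

The vectors $S_1,\dots,S_{K-1}$ are linear coordinates on centered matrices. Let $H$ be the centered matrix with $S_{K-1}=\nu_{K-1}$ and all other $S_k=0$.

**Lemma 1.** As $\Lambda\to\infty$, a teacher can reach $\Lambda(H+o(1))$ in $O(\Lambda^{\beta_K})$ expected steps. The bound on the error is deterministic.

**Moves.** Let $b\le\min\{1,a_0\}$ be a small constant. An *up move* at level $k$ transfers $\frac{bk}{k+1}x$ from the best class among $1,\dots,k$ to class $k+1$. A *down move* transfers the same vector from class $k+1$ to class 1. These change $S_k$ by $+bx$ and $-bx$, respectively. They change each lower level by at most $b$, and leave all higher levels exactly unchanged.

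**States.** Give level $k$ a nominal length $\rho_k\in[r_k,Mr_k]$, where $M=2^{2^K}$. Let $P_k$ be the projection onto $\nu_k^\perp$, and set
$$Z_k=\Big(P_kS_k,\ \frac{|S_k|^2-\rho_k^2}{2r_{k-1}}\Big),\qquad N_k=\frac{r_k}{r_{k-1}}=r^{2^{k-1}} .$$
A level with $\nu_k\cdot S_k>0$ is *settled* if $|Z_k|\le1$. It is *controlled* if $|Z_k|\le\delta N_k$, for a small constant $\delta$.

A settled level has $S_k=\rho_k\nu_k+O(1)$. A controlled level has $|S_k|=\rho_k+O(1)$ and $|P_kS_k|\le\delta r_k$. If $k\ge2$, a controlled level also has $S_k=\rho_k(\nu_k+o(1))$. Here $o(1)$ refers to $r\to\infty$.

**Lemma 2.** There is $\delta>0$ such that the following holds for all small enough $b$ and all large $r$. Suppose that all levels are controlled, that those below $k$ are settled, and that level $k$ is not settled. Then, on a set of inputs of probability at least $c/N_k$, a move at level $k$ is legal and decreases $|Z_k|$ by at least $cb$.

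*Proof.* Take a ball $B_k\subset B$ centered at $v_k$ on which $\nu_l\cdot x\le-c$ for all $l>k$. On this ball,
$$(W_{l+1}-m_k)\cdot x=S_l\cdot x+O(r_{l-1})<0\qquad(l>k).$$
So the top class is among $1,\dots,k+1$.

Put $h(x)=\max_{i\le k}(W_i-m_k)\cdot x$. An up move is legal if $S_k\cdot x\le h(x)+1$, and a down move is legal if $S_k\cdot x\ge h(x)-1$. For $k=1$ we have $h=0$. For $k\ge2$, use
$$W_k-m_k=(1-\tfrac1k)S_{k-1},\qquad m_{k-1}-m_k=-\tfrac1kS_{k-1},\qquad W_i-m_{k-1}=O(r_{k-2})\quad(i<k).$$
These give
$$\tfrac1k|\nu_{k-1}\cdot x|-o(1)\le\frac{h(x)}{r_{k-1}}\le M|\nu_{k-1}\cdot x|+o(1).$$

Set $(h_\uparrow,h_\downarrow)=(1,-1)$ if $k=1$. Otherwise set $h_\uparrow(u)=|\nu_{k-1}\cdot u|/k$ and $h_\downarrow(u)=M|\nu_{k-1}\cdot u|$. With $u$ ranging over $B_k\cap\nu_k^\perp$, define the set of ideal increments
$$G=\{(u,\sigma):\sigma<h_\uparrow(u)\}\ \cup\ \{-(u,\sigma):\sigma>h_\downarrow(u)\}\ \subset\ \nu_k^\perp\times\mathbb R .$$

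We claim that no nonzero $(z,\zeta)\in\nu_k^\perp\times\mathbb R$ has nonnegative inner product with all of $G$. For $k=1$, this holds because $G$ contains a nonempty open set and its negative.

For $k\ge2$, the closure of $G$ contains $\pm(v_k,0)$ and $(v_k,-1)$. These force $z\cdot v_k=0$ and $\zeta\le0$. The closure also contains $(v_k\pm\xi,|\nu_{k-1}\cdot\xi|/k)$ for all small $\xi\perp\nu_k$. Hence
$$\pm z\cdot\xi+\zeta\,|\nu_{k-1}\cdot\xi|/k\ge0 .$$
Adding the two inequalities gives $\zeta=0$, and then $z=0$. The claim follows.

By compactness of the unit sphere, there are a finite $G_0\subset G$ and $\kappa\in(0,1)$ such that every $Z$ has some $g\in G_0$ with $\langle Z,g\rangle\le-3\kappa|Z|$. Choose such a $g=\pm(u,\sigma)$ for $Z=Z_k$, and consider the window
$$\{x:\ |x-u|\le\theta,\quad|S_k\cdot x/r_{k-1}-\sigma|\le\theta\}.$$
The inequalities defining $G$ are strict. So for a small constant $\theta\le\kappa/4$ and large $r$, the window lies in $B_k$ and the corresponding move is legal throughout it. We use the same $\kappa$ and $\theta$ for all levels, and set $\delta=\theta/4$.

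The window is a ball intersected with a slab. The slab has width $2\theta r_{k-1}/|S_k|$, and its central hyperplane is within $\delta+o(1)$ of $u$. The window therefore has probability at least $c/N_k$.

The move changes $Z_k$ by
$$\pm b\Big(P_kx,\ \frac{S_k\cdot x}{r_{k-1}}\Big)+\Big(0,\ \frac{b^2|x|^2}{2r_{k-1}}\Big)=b(g+g'),$$
where $|g'|\le2\theta+b/2\le\kappa$ if $b\le\kappa$. Thus $|Z_k'|^2\le|Z_k|^2-4\kappa b|Z_k|+Cb^2$. Since $|Z_k|>1$, small $b$ gives $|Z_k'|\le|Z_k|-\kappa b$. The sign of $\nu_k\cdot S_k$ is preserved, since this quantity is at least $cr_k$. ∎

*Proof of Lemma 1.* Take also $b\le\delta/(4M)$. At a settled level, changing $S_k$ or $\rho_k$ by at most $b$ changes $Z_k$ by at most $2MbN_k$. The level therefore remains controlled.

Define *Settle*$(k)$ as follows. While level $k$ is not settled, make the move of Lemma 2, and then call *Settle*$(1),\dots,$ *Settle*$(k-1)$ in that order. The hypotheses of Lemma 2 hold at every move, because a move leaves lower levels controlled and higher levels unchanged.

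The loop runs at most $CN_k$ times. The worst-case expected duration $t_k$ of *Settle*$(k)$ therefore satisfies
$$t_k\le CN_k\,(N_k+t_1+\dots+t_{k-1}).$$
Since $N_k=N_{k-1}^2$, induction gives $t_k\le CN_k^2$.

Suppose that all levels are settled with $\rho_k=r_k$. Raise each $\rho_k$ to $(2r)^{2^k-1}\le Mr_k$ in increments of at most $b$, calling *Settle*$(k)$ after each. The expected cost is at most
$$C\sum_{k<K}r_kN_k^2\le Cr^{2^K-1}.$$
Now replace $r$ by $2r$. All levels remain settled, so we may repeat.

Stop when $\rho_{K-1}=\Lambda$. The lower levels then have size $o(\Lambda)$. The costs form a geometric series with sum $O(\Lambda^{\beta_K})$.

It remains to start the process at one fixed large $r$. On a bounded set of weights all $p_i$ are bounded below, so small transfers between any two classes are legal. Since $B$ spans $\mathbb R^d$, the matrix with all $S_k=r_k\nu_k$ is a finite sum of terms $a(e_j-e_i)u^\top$ with $a>0$ and $u\in B$. Execute each term by small transfers, using inputs close enough to $u$. This settles all levels in constant expected time. ∎

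### C.2 Steering

Let $\Omega_0\subset\Omega$ be a finite union of open balls on which the density is bounded below. Choose it to contain $B$, an input of each true class, and the two inputs of a conflict. Let $C_i(W)$ be the set of $x\in\Omega_0$ where $i$ is the unique top class. Class $i$ *appears* in a set if $C_i(W)$ meets that set.

We argue backward in time. A *reverse move* is
$$W\mapsto W+t(e_i-e_j)x^\top,\qquad t>0,\quad j\ne i,\quad x\in C_i(W).$$
Class $i$ stays strictly on top at $x$ along this segment, so the segment can be traversed in the opposite direction by transfers.

**Lemma 3.** Suppose that $V'$ is centered, every class appears under $V'$, and $V'$ has a conflict within $\Omega_0$. Then finitely many reverse moves lead from $V'$ to a positive multiple of $H$.

*Proof.* Let $\mathcal S(W)$ be the closure of the set reachable from $W$ by finitely many reverse moves. A legal finite sequence of moves is also legal from nearby matrices. Hence $W'\in\mathcal S(W)$ implies $\mathcal S(W')\subset\mathcal S(W)$.

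Two classes are *linked* if they appear in the same connected component of $\Omega_0$. They are *adjacent* if their rows differ and they are exactly the top classes at some point of $\Omega_0$. Both properties are open in $W$, and adjacent classes are linked. Let $\mathcal U_K$ be the open set of matrices, centered or not, under which every class appears and the link graph is connected.

Suppose that every class appears. Then the rows are distinct extreme points of their convex hull, so no three are collinear. Triple ties thus lie in finitely many subspaces of codimension two, which cannot disconnect a connected open set. Following paths that avoid these subspaces shows that the adjacency graph and the link graph have the same components.

**Step 1: local freedom.** Suppose that every class appears, and let $A$ be a component of the link graph with $|A|\ge2$. Consider the matrices that agree with $W$ outside $A$ and have the same mean $m_A$. Call $\sum_{a\in A}|W_a-m_A|^2$ the *spread*. We claim:

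> Every such $W'$ that is close to $W$ and has at least the same spread lies in $\mathcal S(W)$. If the spreads are equal, then also $W\in\mathcal S(W')$.

Let $i,j$ be adjacent at $x$, and put $D_{ij}=W_i-W_j$. If $v\cdot D_{ij}>0$, then $x+sv\in C_i(W)$ and $x-sv\in C_j(W)$ for small $s>0$. Two reverse moves at these points, with the same small $t$, add $2ts(e_i-e_j)v^\top$. By closedness and transitivity, $\mathcal S(W)$ contains the ray in this direction for as long as $i,j$ stay adjacent. By approximation, the same holds when $v\cdot D_{ij}=0$.

Euler approximation now shows that, while adjacency persists, $\mathcal S(W)$ is invariant under the flows of
$$X_{ij}^Q(W)=(e_i-e_j)(QD_{ij})^\top,\qquad Q^\top=-Q .$$
These flows preserve $m_A$ and the spread. Replacing $Q$ by $-Q$ reverses them.

We check that these fields and their brackets span the tangent space of the sphere of fixed spread. Let $U$ be supported on $A$, with zero row sum, and orthogonal to all of them. Orthogonality to the fields gives $U_i-U_j=\lambda_{ij}D_{ij}$ for adjacent $i,j$. For adjacent pairs $(i,j)$ and $(i,l)$ with $j\ne l$, direct computation gives
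$$\big\langle U,[X_{ij}^Q,X_{il}^{Q'}](W)\big\rangle=\pm(\lambda_{ij}-\lambda_{il})\,(QD_{ij})\cdot(Q'D_{il}).$$
As $d\ge3$, we can arrange $QD_{ij}=Q'D_{il}\ne0$. By connectivity all the $\lambda_{ij}$ are equal, so $U$ is normal to the sphere.

The Chow–Rashevskii theorem [11] states that if smooth vector fields and their brackets span every tangent space of a connected manifold, then any two points are joined by finitely many of their forward or backward trajectories. Apply it to a fixed small cap of directions on each sphere of nearby spread. The choice $v=D_{ij}$ reaches these caps for every slightly larger spread. This proves the claim.

**Step 2: $\mathcal S(V')$ meets $\mathcal U_K$.** Starting from $V'$, we repeatedly reduce the number of components of the link graph while retaining all appearances. From the current $W$, follow one of two rays $W(t)$, $t\ge0$.

*(a) There are no links.* This can happen only at the start. Use the conflict, and set $W(t)=W+t(e_i-e_j)x^\top$. Perturb $x$ beforehand so that it is parallel to no difference of rows. The rows then remain distinct, and class $i'$ eventually loses at $x'$.

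*(b) Some component $A$ has $2\le|A|<K$.* Set $W_a(t)=m_A+(1+t)(W_a-m_A)$ for $a\in A$, and fix the other rows. On $C_a(W)$ the logit of $a$ does not decrease, so $W_a(t)$ never equals a row outside $A$. The rows again remain distinct. At a generic input of an outside class, some class of $A$ eventually wins.

In both cases, consider the times $t$ at which every class $i$ is still a maximizer throughout $C_i(W)$. They form a compact interval $[0,t_*]$. A nonzero linear function that is nonnegative on an open set is positive there. So $C_i(W)\subset C_i(W(t))$ for $t\le t_*$.

The appearances in each component of $\Omega_0$ are therefore unchanged up to $t_*$, and all of them persist slightly beyond it. Also, $W(t)\in\mathcal S(W)$ up to slightly beyond $t_*$. This is immediate in (a), and follows from Step 1 and closedness in (b).

Just after $t_*$, some class $l$ wins part of $C_i(W)$ for some $i\ne l$, and becomes linked to $i$. In (a) this link is new. In (b), comparisons within $A$ and within its complement are unchanged, so exactly one of $i,l$ lies in $A$. In either case two components merge.

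**Step 3: $\mathcal U_K$ is connected.** We use induction from $\mathcal U_1=\mathbb R^d$. For classes $i\ne j$, consider the pairs $(Y,\nu)$ in which $Y\in\mathcal U_{K-1}$ has rows indexed by the classes other than $i$, and $\nu\ne0$ is such that $\nu^\perp$ meets $C_j(Y)$.

These pairs form an open set. The fiber over $Y$ is a union of sets $x^\perp\setminus\{0\}$. Since $d\ge3$, these sets are connected and intersect pairwise. The fibers are thus nonempty and connected, and so the set of pairs is connected.

Extend $Y$ to a matrix $Y_s$ by giving class $i$ the row $Y_j+s\nu$, with $s>0$. Classes $i,j$ are then adjacent. For small $s$, locally uniformly in $(Y,\nu)$, the appearances of the other classes persist, and each appearance of $j$ passes to $i$ or $j$. Hence $Y_s\in\mathcal U_K$. By connectedness of the pairs, all these extensions with small $s$ lie in one component $\mathcal C_{ij}$ of $\mathcal U_K$.

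Now let $W\in\mathcal U_K$. Choose any $i$ whose removal leaves the link graph connected, and any $j$ adjacent to $i$. Deleting row $i$ gives a matrix in $\mathcal U_{K-1}$. Replace $W_i$ by $W_j+s(W_i-W_j)$, and let $s$ decrease from $1$ toward $0$. The other classes lose no inputs, and $i,j$ remain adjacent. So the path stays in $\mathcal U_K$, and $W\in\mathcal C_{ij}$.

For $K=2$ this gives $\mathcal U_2=\mathcal C_{12}$. For $K\ge3$, let the rows form a regular $K$-gon in a plane orthogonal to some $x\in\Omega_0$. All classes appear near $x$, and consecutive vertices are adjacent. Placing any three distinct classes $i,j,l$ consecutively gives $\mathcal C_{ij}=\mathcal C_{ji}=\mathcal C_{jl}$. All the components therefore coincide.

**Step 4: reaching $H$.** Centering and rescaling preserve $\mathcal U_K$. By Step 3, its centered elements of any fixed norm form a connected set. By Step 1, the classes of mutual reachability in this set are open, so there is only one. With Step 2, it follows that $\mathcal S(V')$ contains a positive multiple of every centered element of $\mathcal U_K$.

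Choose $x_\pm\in B$ with $\pm\nu_{K-1}\cdot x_\pm>0$. For a small fixed $t>0$, the matrices
$$H+t\sum_{j<K}(e_j-e_K)u_j^\top,\qquad u_j\text{ near }x_+,$$
form an open set $\mathcal O$ of centered matrices. From each of them, $K-1$ reverse moves lead exactly to $H$, since class $K$ stays on top near $x_+$.

Take the $u_j$ to be distinct points on a small circle centered at $x_+$, in a plane orthogonal to $x_-$. Class $j<K$ then wins at $x_-+s(u_j-x_+)$ for small $s>0$, and class $K$ wins at $x_+$. Thus $\mathcal O$ meets $\mathcal U_K$.

Consequently $\mathcal S(V')$ meets $\lambda\mathcal O$ for some $\lambda>0$. This set is open, so finitely many reverse moves from $V'$ enter it. A further $K-1$ moves reach $\lambda H$. ∎

### C.3 Completing the proof

Choose $x_1\in C_1(V)$. Take $\omega>0$ so that the ball of radius $3\omega$ around $x_1$ lies in $C_1(W)$ whenever $\|W-V\|\le\omega$. For a small constant $s_0>0$, put
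$$V'=V+s_0\sum_{j\ge2}(e_1-e_j)x_1^\top .$$
Lemma 3 gives a finite sequence of reverse moves from $V'$ to some $\lambda H$. This sequence does not depend on $R$.

**Phase 1.** By Lemma 1, reach $R(\lambda H+o(1))$ in $O(R^{\beta_K})$ expected steps.

**Phase 2.** Undo the reverse moves, last one first. To undo $t(e_i-e_j)x^\top$, wait for inputs within a small constant distance $\theta'$ of $x$. Transfer them from $i$ to $j$, with coefficients summing to $tR$.

The matrix $W/R$ stays within $C\theta'+o(1)$ of the planned polygonal path. The required class is strictly on top along each compact segment, so every transfer is legal if $\theta'$ is small. After $O(R)$ expected steps we have $\|W/R-V'\|\le s_0\omega$.

**Phase 3.** For each $j\ge2$, the remaining error has the form
$$RV_j-W_j=s(x_1+\zeta),\qquad0<s\le s_0R,\quad|\zeta|\le\omega .$$
Wait for an input $x$ within $\omega$ of $x_1+2\zeta$. Transfer $ax$ from class 1 to class $j$, with $a=\min\{a_0,s/2\}$. The new error differs from $(s-a)x_1$ by at most
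$$(s-2a)\omega+a\omega=(s-a)\omega .$$
So it has the same form, with $s-a$ in place of $s$.

The error in row 1 is minus the sum of the others. Hence $\|W/R-V\|\le Cs_0\le\omega$ throughout, and every transfer is legal. Each wait takes constant expected time, and $O(R+\log(1/\epsilon))$ transfers bring the total error below $\epsilon$. ∎

## D Proofs of Proposition 2 and the Corollaries

**Proposition 2.** Here $K=2$. Let $\mathcal Z$ consist of the inputs in $\Omega$ of class 1 and the negatives of those of class 2. As there is no conflict, $0\le z\cdot z'\le1$ for all $z,z'\in\mathcal Z$. Put $w=W_1-W_2$ and $m(w)=\inf_{z\in\mathcal Z}w\cdot z$.

Each update has the form $w'=w+az$, with $z\in\mathcal Z$ and
$$a\le\frac{2\eta}{1+e^{w\cdot z}}\le2\eta\min\{1,e^{-m(w)}\}.$$
Thus $m(w')\le m(w)+a_+$, which gives $e^{m(w')}\le e^{m(w)}+C$. Initially $m=0$, and at time $\tau$ we have $m\ge\gamma R-\sqrt2$. ∎

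**Corollary 1.** Run Theorem 2 with $\epsilon=1$ and $R=cT^{1/\beta_K}$, and use $y=p$ after time $\tau$. For small $c$, Markov's inequality gives $\tau\le T$ with probability at least $0.9$. On that event,
$$\mathcal L(W^T)\le C\,\mathbb E\sum_{j\ne i^*(x)}e^{-R(V_{i^*(x)}-V_j)\cdot x}.$$
This is at most $C/R$ by (2), and it is also at most $Ce^{-\gamma R}$. For the last claim, combine $\mathcal L(W)\ge c\,e^{-\sqrt2\|W\|}$ with (4). ∎

**Corollary 2.** Balls, slabs and intersections of a ball with a slab form a class of finite VC dimension. Let $\mu_n$ be the empirical law of the pool. By the relative deviation inequalities [13, Section 5.1], with probability at least $1-1/n$, every set $A$ in this class satisfies
$$\tfrac12\mu(A)-\frac{C\log n}{n}\le\mu_n(A)\le2\mu(A)+\frac{C\log n}{n}.$$

The teacher of Theorem 2 waits only for sets in this class with $\mu(A)\ge c/R$, and it can use any point of such a set. For $R\le cn/\log n$, its expected waits grow by at most a constant factor.

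In Theorem 1, each slab $\{x:(m_A-m_{A'})\cdot x\in[q,q+1]\}$ still has mass at most $C/r_{k+1}$, because $r_{k+1}\le R$. Replace the integral of $\psi$ by $\sum_{q\ge0}\sup_{[q,q+1]}\psi\le Cr_k^2$, with the sum over integers $q$. The rest of the proof is unchanged. ∎
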